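# An $m\log m\cdot n^{(1/4+o(1))\lg n}$ algorithm for the two-variable-per-constraint projection problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ linear inequalities in $n$ real variables, with at most two variables in each, we wish to decide whether they are satisfiable and, if so, to list the projection of their solution set on every coordinate plane. Nelson did this in time $O(mn^{\lceil\lg n\rceil+3}\log n)$, where $\lg=\log_2$. We show that a deterministic elimination algorithm needs only $O(m\log m)+mn^{\frac14\lg n+O(\sqrt{\lg n})}$ arithmetic operations. The constant $1/4$ is best possible: for every $m\ge n$, one projection can have $mn^{(1/4-o(1))\lg n}$ edges. Suppose further that the nonzero coefficients are, up to sign, products of bounded integer powers of $l$ positive numbers, with $l\ge1$ fixed. Then a Monte Carlo algorithm lowers the degree of Nelson's polynomial bound from $l+3$ to $l+2$. No bound that is independent of the values of the $l$ numbers has smaller degree.

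## Introduction

Suppose we know that $y\le 2x$, $y\le x+1$, $z\le y$ and $z\le y/2+2$, and we ask what this says about $x$ and $z$. The complete answer is that $z\le 2x$, $z\le x+1$ and $z\le (x+5)/2$. These inequalities describe the projection of the solution set on the $xz$ plane, and any proposed consequence involving $x$ and $z$ can be checked against them. The *projection problem* is to decide the satisfiability of a system of two-variable constraints and, if it is satisfiable, to produce such a description for every pair of variables.

Nelson [13] solved this problem in time $O(mn^{\lceil\lg n\rceil+3}\log n)$. For coefficients from a finite set whose absolute values generate a multiplicative group of rank $l$, his bound becomes a polynomial of degree $l+3$, apart from a logarithmic factor. He left open whether the general bound is tight. For Fourier–Motzkin elimination with removal of redundant constraints he obtained a singly exponential bound.

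Satisfiability alone has since been shown to be much easier. Aspvall and Shiloach [1] gave a polynomial algorithm, Hochbaum and Naor [8] gave one taking $O(mn^2\log m)$ time, and there are faster randomized methods [3, 10]. Those algorithms do not produce the projections, and we do not improve them. The projections are what is stored by the two-variable abstract domain of program analysis [9, 15]. They also underlie a parallel algorithm using $mn^{O(\log n)}$ processors [11]. To my knowledge, Nelson's are still the best published worst-case bounds for computing them.

The closest work on the size of a projection concerns parametric shortest paths, where linear functions are added along a path instead of being composed. Gusfield [6] bounded the number of optimal paths by $n^{\lg n+O(1)}$. Carstensen [2] and Mulmuley and Shah [12] constructed examples with $n^{\Omega(\log n)}$ of them. Gajjar and Radhakrishnan [4] give an account of both arguments. Our upper bound starts from the halving argument common to Nelson and Gusfield. Our examples take from [12] the use of quadratic costs, tilted by terms that record earlier choices.

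We determine the best exponent in both of Nelson's bounds. In general the projection problem can be solved in time
$$O(m\log m)+mn^{\frac14\lg n+O(\sqrt{\lg n})},$$
so the dependence on $n$ falls to essentially its fourth root. For all large $n$ and all $m\ge n$, the output can have size $mn^{\frac14\lg n-O(\sqrt{\lg n\,\lg\lg n})}$. When the coefficients are products of bounded powers of $l\ge1$ generators, with $l$ fixed, a randomized algorithm takes time $O(m+n^{l+2}\log^3n)$ and errs with probability at most $1/n$. For suitable generators, depending on $n$, the output can have size $n^{l+2-o(1)}$. For Nelson's example $\{\pm2,\pm1,\pm1/2\}$, the term $n^4\log n$ is thus replaced by $n^3\log^3n$.

Throughout, $n\ge2$ and $m\ge1$, and time counts arithmetic operations and comparisons at unit cost.

## 1. The Algorithms

Strict constraints are handled by a standard device. Replace "$<k$" by "$\le k-\iota$", where $\iota$ is a formal positive infinitesimal. Our algorithms use the right-hand sides only linearly, so they can compute with numbers $k+k'\iota$, ordered lexicographically, at constant overhead. The computation is then valid for all sufficiently small real $\iota>0$. An output constraint "$\le k+k'\iota$" is read as "$<k$" if $k'<0$, and as "$\le k$" otherwise. We therefore assume that no constraint is strict. A constraint without variables is discarded if true, and ends the computation with the answer "unsatisfiable" if false.

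We use Nelson's terminology. For a system $S$ and a set $W$ of variables, $S_W$ consists of the constraints whose variables all lie in $W$. The *$v$-resultant* of a lower bound $L\le v$ and an upper bound $v\le U$ is $L\le U$. Replacing the constraints containing $v$ by all their $v$-resultants projects the solution set along $v$; this is Fourier–Motzkin elimination. To *filter* $S$ is to delete, one at a time and for as long as possible, a constraint implied by the other members of $S_W$, where $W$ is its own set of variables.

**Elimination Algorithm.** The input is a system $S^0$ of two-variable constraints.

```
begin
  sort the constraints on each pair of variables by slope;
  for each pair {x,y} of variables do
    begin
      S := S⁰; clean S;
      for each variable v other than x and y, in any order, do
        begin
          replace the constraints containing v by their v-resultants;
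          clean S
        end;
      record S as the projection on the xy plane
    end;
  return "satisfiable" and the recorded projections
end
```

To *clean* $S$ is to halt with "unsatisfiable" if some $S_W$ with $|W|\le2$ is unsatisfiable, and otherwise to filter $S$.

**Theorem 1.** *The elimination algorithm solves the projection problem and can be implemented in time $O(m\log m)+mn^{\frac14\lg n+O(\sqrt{\lg n})}$.*

The second algorithm, and the analysis of the first, use a graph. A *network* is a directed multigraph without loops in which each arc $e=(p,q)$ carries a linear function $f_e$ of positive slope. (Linear functions may have constant terms.) A *solution* is a vector $z$ with $z_q\le f_e(z_p)$ for all arcs. A walk $P$ from $p$ to $q$ implies $z_q\le f_P(z_p)$, where $f_P$ is the composition of the functions along it. Paths and cycles are always simple.

Following [7], associate with $S^0$ a network whose vertices are the $2n$ literals $\pm x$. A constraint $ap+bq\le k$, where $p,q$ are literals and $a,b>0$, gives two arcs:
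$$z_q\le (k+az_{-p})/b,\qquad z_p\le (k+bz_{-q})/a.$$
A constraint $ap\le k$ gives $z_p\le z_{-p}+2k/a$. Every solution of $S^0$ solves the network. Conversely, if $z$ solves the network, then the values $x=(z_x-z_{-x})/2$ solve $S^0$. Hence:

**Proposition.** *Values of $x$ and $y$ extend to a solution of $S^0$ if and only if the corresponding values of the literals $x,-x,y,-y$ extend to a solution of its network.*

An *envelope* is the minimum of finitely many linear functions of positive slope, stored as the sorted list of its pieces. The empty minimum is $+\infty$, and every envelope takes the value $+\infty$ at $+\infty$. The minimum or the composition of two envelopes is an envelope with at most as many pieces as the two together, and merging finds it in linear time [13, §3].

The next algorithm doubles path lengths in each round, as Nelson's does, but joins paths only at sampled vertices. This use of sampling is familiar from shortest path algorithms [16]. Put $N=2n$, $h=\lceil\lg N\rceil$ and $\omega_i=\lfloor 2^i/(4h)\rfloor$, and let $c$ be a sufficiently large constant.

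**Sampling Algorithm.** Here $p$ and $q$ range over the vertices of the network of $S^0$.

```
begin
  for all p,q do F[p,q] := minimum of f_e over the arcs e from p to q;
  for 1 ≤ i ≤ h+1 do
    begin
      H := ⌈cN ln N/(ω_i+1)⌉ independent uniformly random vertices;
      for all p,q simultaneously do
        F[p,q] := min(F[p,q], min over v in H of F[v,q] ∘ F[p,v])
    end;
  for all p do I_p := {z : z ≤ F[p,p](z)};
  if some I_p is empty, or F[p,q](sup I_p) < inf I_q for some p ≠ q,
    then return "unsatisfiable";
  for all q do
    J_q := {z in I_q : z ≤ F[p,q](sup I_p) and
                       F[q,p](z) ≥ inf I_p for all p ≠ q};
  return "satisfiable" and, for each pair {x,y}, the conditions
    q in J_q and q ≤ F[p,q](p), for distinct p,q in {x,-x,y,-y}
end
```

**Theorem 2.** *Fix integers $l,B\ge1$. Suppose that there are positive reals $g_1,\dots,g_l$ such that every nonzero coefficient of a variable has absolute value $g_1^{i_1}\cdots g_l^{i_l}$, with integers $|i_j|\le B$. Then the sampling algorithm takes time $O(m+n^{l+2}\log^3n)$ and solves the projection problem with probability at least $1-1/n$. The constant $c$ and the implied constant depend only on $l$ and $B$.*

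## 2. The Proof of Correctness

The answers of the elimination algorithm are correct because elimination computes projections and filtering preserves solutions. For the time bound we also need to identify its intermediate results.

**Lemma 1.** *Suppose that the variables of $U$ have been eliminated and the algorithm has not halted. For every set $W$ of remaining variables, $S_W$ describes the projection on $W$ of the solution set of $S^0_{U\cup W}$.*

*Proof.* This holds initially, and filtering changes the solution set of no $S_W$. Consider the elimination of $v$. If a parent of a resultant contains a variable $u\notin W\cup\{v\}$, then the resultant either contains $u$ or has no variables at all. In the latter case it is true, since the algorithm has not halted. So the new $S_W$ is equivalent to the result of eliminating $v$ from the old $S_{W\cup\{v\}}$. ∎

The next lemma is a form of Shostak's loop residue criterion [14].

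**Lemma 2.** *Give each vertex $p$ of a network a nonempty closed interval $I_p$, such that $z\le f_C(z)$ for all $z\in I_p$ and all cycles $C$ starting at $p$. There is a solution with $z_p\in I_p$ for all $p$ if and only if $f_P(\sup I_p)\ge\inf I_q$ for all $p,q$ and every path $P$ from $p$ to $q$.*

*Proof.* Necessity is clear. For sufficiency, truncate the intervals that are unbounded above, far enough out that the condition still holds. Let $z_q$ be the least value of $f_P(\sup I_p)$ over all $p$ and all paths $P$ from $p$ to $q$, including the empty path. Then $z_q\in I_q$.

Let $e=(q,r)$ be an arc, and let $P$ attain $z_q$. If $Pe$ is a path, then $z_r\le f_e(z_q)$ by definition. Otherwise $Pe=P'C$, where $P'$ is a path to $r$ and $C$ is a cycle at $r$. Then $f_e(z_q)\ge f_C(z_r)\ge z_r$. ∎

Take $I_p$ to be all the values permitted by the cycles at $p$, and shrink it to a point for each $p$ in a set $X$. This gives the following consequence.

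**Corollary.** *The projection of a satisfiable network on a set $X$ of vertices is described by bounds on single variables together with the constraints $z_q\le f_P(z_p)$, for paths $P$ between vertices $p,q\in X$.*

**Lemma 3.** *Under the hypothesis of theorem 2, with probability at least $1-1/n$ the final envelopes satisfy $F[p,q]\le f_P$ for every path or cycle $P$ from $p$ to $q$ with at least one arc.*

*Proof.* Walks with at most $j$ arcs have at most $(4Bj+1)^l$ different slopes. For each $p$, $q$ and attainable slope, designate one path or cycle with the least constant term. It suffices to treat these $O(n^{l+2})$ walks.

In round $i$, a given set of $\omega_i+1$ consecutive interior vertices of a designated walk is missed by $H$ with probability at most $N^{-c}$. There are $O(n^{l+4})$ such events in all. For large $c$, with probability at least $1-1/n$ none occurs.

Put $\ell_0=1$ and $\ell_i=2\ell_{i-1}-\omega_i$. We claim that after round $i$ the inequality holds for all subwalks of designated walks having between $1$ and $\ell_i$ arcs. A subwalk with $\ell$ arcs, where $\ell_{i-1}<\ell\le\ell_i$, has at least $\omega_i+1$ consecutive interior vertices that split it into parts of at most $\ell_{i-1}$ arcs. One of them is in $H$, so the claim follows by induction. Finally $\ell_i\ge2^i(1-i/(4h))$, whence $\ell_{h+1}\ge N$. ∎

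Every piece of $F[p,q]$ comes from a walk, so all conditions tested or returned by the sampling algorithm are necessary. When the conclusion of lemma 3 holds, lemma 2 shows that they are sufficient. It is applied first to the intervals $I_p$, and then with the intervals of $x,-x,y,-y$ shrunk to points. With the proposition, this proves the correctness assertion of theorem 2.

## 3. The Proof of the Time Bounds

Write $\Phi$ for a quantity of the form $n^{\frac14\lg n+O(\sqrt{\lg n})}$. This form is unaffected by doubling $n$ or by multiplying by a fixed power of $n$. The main task is to prove the following.

**Theorem 3.** *Every projection on a coordinate plane of a satisfiable system of $m$ two-variable constraints in $n$ variables can be described by at most $m\Phi$ constraints.*

The constant is easy to explain for a network with $\ell$ layers of $n/\ell$ vertices. Halving at the middle layer multiplies the number of pieces by at most $2n/\ell$. The resulting bound, $(2n/\ell)^{\lg\ell}$, is largest when $\ell$ is near $\sqrt n$. A general network has no layers, and its paths may visit the same vertices in different orders. Lemma 4 replaces its compositions by sums of fixed weights. Lemma 5 derives from these weights a substitute for layers, and lemma 6 does the counting.

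Consider a sequence $P_1,P_2,\dots$ of distinct paths from $s$ to $t$. A *segment* is a subpath of some $P_i$ with at least one arc. The sequence is *consistent* if, whenever $i<j<k$ and $P_i,P_k$ share a segment from $u$ to $v$, any segment of $P_j$ from $u$ to $v$ is that same segment. This is the alternation-free property of [4].

A consistent sequence is *taut* if the union $G$ of its paths has no parallel arcs and admits positive arc weights $w$ such that every segment $Q$, from $u$ to $v$ say, satisfies
$$d(u,v)>w(Q)-\max_{e\in Q}w_e. \tag{1}$$
Here $d$ is distance in $G$ under $w$.

**Lemma 4.** *Let a satisfiable network have $n$ vertices and $m$ arcs. Suppose that its projection on $(z_s,z_t)$ is two-dimensional, with $Z\ge1$ edges of positive slope on its upper boundary. Then there is a sequence of $Z$ distinct paths from $s$ to $t$ that can be cut into $O(mn^7)$ taut sequences.*

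*Proof.* We proceed in four steps.

*Choosing the paths.* Add a small $\varepsilon>0$ to every $f_e$. The value of a linear program is continuous in its feasible right-hand sides, so the new upper boundary tends pointwise to the old one as $\varepsilon\to0$. Both are concave, so the slopes converge at interior points of the old edges. Thus $Z$ does not decrease for small $\varepsilon$. We may therefore assume that some solution satisfies every constraint strictly. Such solutions are then dense among all solutions.

Choose solutions $z^1,\dots,z^Z$ projecting into the relative interiors of the $Z$ edges, from left to right. The coordinatewise maximum of two solutions is a solution. Taking running maxima does not move the projections, so we may assume $z^1\le\dots\le z^Z$.

Call a path *tight* at $z$ if all its constraints hold with equality. By the corollary, some path from $s$ to $t$ is tight at $z^i$. Number the arcs, give the $j$th arc toll $2^j$, and let $P_i$ be the tight path of least total toll. Each of its segments is the unique tight path of least toll between its ends. The graph of $f_{P_i}$ supports the projection at an interior point of edge $i$, so it contains that edge. Hence the $P_i$ are distinct. Moreover, for $u$ on $P_i$ and any solution $z$, the parts of $P_i$ before and after $u$ give
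$$z_s<z^i_s\ \Rightarrow\ z_u<z^i_u,\qquad z_t>z^i_t\ \Rightarrow\ z_u>z^i_u. \tag{2}$$

To check consistency, let $i<j<k$. Let $Q$ be a common segment of $P_i$ and $P_k$ from $u$ to $v$, and let $Q'$ be a segment of $P_j$ with the same ends. The linear function $f_{Q'}-f_Q$ is nonnegative at $z^i_u$ and $z^k_u$. It is nonpositive at $z^j_u$, which by (2) lies strictly between them. It therefore vanishes identically. Both segments are then tight at both $z^i$ and $z^j$, and comparison of tolls gives $Q=Q'$.

Start a new run whenever a path uses an arc for the first time. This makes at most $m$ runs. Suppose that $P_i$ and $P_j$, with $i<j$ in the same run, used distinct parallel arcs $e$ and $e'$. Then $e'$ would also have been used before $P_i$, contradicting consistency. So a run uses no parallel arcs, and at most $n^2$ arcs in all. Fix a run and discard the vertices and arcs it does not use.

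*Replacing the functions by velocities.* Choose solutions $z^-,z^+$ satisfying all constraints strictly, with $z^-_s<z^1_s$ and $z^+_t>z^Z_t$. By (2), $z^-_u<z^i_u<z^+_u$ whenever $u$ lies on $P_i$. Make an increasing linear change of each variable so that $z^-=(0,\dots,0)$ and $z^+=(1,\dots,1)$. Now $f_e(x)>x$ at $0$ and $1$, and hence on $[0,1]$.

If $f_e$ has slope $\gamma$, put
$$V_e(x)=\frac{\ln\gamma}{\gamma-1}\,\bigl(f_e(x)-x\bigr),$$
where the fraction means $1$ if $\gamma=1$. This function is linear and positive on $[0,1]$. Since $V_e(f_e(x))=\gamma V_e(x)$, integration gives $\int_x^{f_e(x)}d\xi/V_e(\xi)=1$. Thus, for $x,y\in[0,1]$ with $y\le f_e(x)$,
$$\int_x^y\frac{d\xi}{V_e(\xi)}\le1,\quad\text{with equality if }y=f_e(x). \tag{3}$$

*Freezing the velocities.* Each ratio $V_e/V_{e'}$ is constant or strictly monotone on $[0,1]$. Cut the real line at $0$, at $1$, and at every point of $(0,1)$ where a nonconstant ratio equals $j/(2n)$ for some $j\in\{1,\dots,2n^2\}$. This gives $O(n^6)$ *cells*, taken closed on the left and numbered in increasing order. On a bounded cell, each ratio either stays at least $n$ or varies by at most $1/(2n)$.

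Each $z^i_u$ is nondecreasing in $i$. We can therefore cut our run into $O(n^7)$ shorter runs, in each of which the number $\kappa(u)$ of the cell containing $z^i_u$ is independent of $i$, for every $u$. Let $G$ be the union of the paths of one such run. Its vertices lie in bounded cells, and its arcs $(p,q)$ satisfy $\kappa(p)\le\kappa(q)$.

Call an arc $e=(p,q)$ *inner* if $\kappa(p)=\kappa(q)$, and let $w_e$ be the value of $V_e$ at the left end of that cell. Give every other arc the weight $K(\kappa(q)-\kappa(p))$, where $K$ exceeds the sum of all inner weights.

*Verifying (1).* Let $Q$ be a segment of $P_i$, and let $Q'$ be a path of $G$ with the same ends. The arcs that are not inner have the same total weight on $Q$ and $Q'$. If $Q$ has such an arc, then $w(Q)-w(Q')<K\le\max_{e\in Q}w_e$, as required.

Otherwise all vertices of $Q$ and $Q'$ lie in one cell. Let $e^*$ be a heaviest arc of $Q$, and put $\rho_e=w_e/w_{e^*}$. We may assume $w(Q')<w(Q)$. Then every arc of either path has $\rho_e<n$, so $V_e/V_{e^*}$ is within $1/(2n)$ of $\rho_e$ throughout the cell. Put $\varphi(x)=\int_0^xd\xi/V_{e^*}(\xi)$. For an arc $e=(p,q)$ of either path,
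$$\varphi(z^i_q)-\varphi(z^i_p)=\int_{z^i_p}^{z^i_q}\frac{V_e(\xi)}{V_{e^*}(\xi)}\,\frac{d\xi}{V_e(\xi)}.$$
By (3), this is at least $\rho_e-1/(2n)$ on the tight path $Q$. It is at most $\rho_e+1/(2n)$ on $Q'$, trivially so if $z^i_q<z^i_p$. The left sides have the same sum along the two paths. Hence
$$\frac{w(Q)-w(Q')}{w_{e^*}}\le\frac{2(n-1)}{2n}<1.\qquad ∎$$

**Lemma 5.** *For a taut sequence on at most $n$ vertices there is a family of at most $2n^6$ vertex sets, called containers, with the following property. The arcs of each path $P$ of the sequence can be given positive masses $\mu$, of total at most $12n\lg n$, so that each segment $Q$ of $P$ lies in a container of size at most $\mu(Q)$.*

*Proof.* If $A$ is a segment from $u$ to $v$, or a single vertex $u=v$, put
$$\Lambda(A)=\{x: d(u,x)+d(x,v)\le w(A)\}.$$
For fixed $u,v$ these sets are nested and nonempty, so there are at most $n^3$ of them. The containers are these sets and their pairwise differences.

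Build a binary tree with root $P$, in which the children of a subpath are obtained by deleting one of its heaviest arcs. The leaves are the vertices of $P$, and $\Lambda(u)=\{u\}$ for a leaf. The set $\Lambda(A)$ contains the vertices of $A$. By the triangle inequality it also contains the sets of the children $A',A''$. Those two sets are disjoint, since a common vertex would give $d(u,v)\le w(A')+w(A'')$, contrary to (1).

Let $\theta\ge2$ be a power of two, and put $\nu(A)=\lfloor|\Lambda(A)|/\theta\rfloor$. Then $\nu(A)\ge\nu(A')+\nu(A'')$. *Mark* an internal node if its value of $\nu$ exceeds those of both children. By induction, the subtree of $A$ has at most $\max(0,2\nu(A)-1)$ marked nodes. For each marked node, call its deleted arc, and the arcs of $P$ immediately before and after the node, *$\theta$-arcs*. There are at most $6n/\theta$ of these, and none if $\theta>n$.

We claim that a segment $Q$ of $P$ with no $\theta$-arc lies in a container of size less than $\theta$. Let $A$ be the lowest node containing $Q$. Its deleted arc lies in $Q$, so $A$ is unmarked. If $\nu(A)=0$, take $\Lambda(A)$. Otherwise descend through children with the same value of $\nu$ until a marked node $A^*$ is reached. The segment $Q$ is not contained in $A^*$ and uses neither adjoining arc, so it has no vertex in $A^*$. By the disjointness just proved, $Q$ lies in $\Lambda(A)\setminus\Lambda(A^*)$. This set has fewer than $\theta$ elements because $\nu(A)=\nu(A^*)$.

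Let $\mu(e)$ be the sum of $2\theta$ over all $\theta$ for which $e$ is a $\theta$-arc. The total is at most $12n\lg n$. Given $Q$, take the least $\theta$ for which it has no $\theta$-arc. Its container has at least two vertices and fewer than $\theta$, so $\theta\ge4$. Thus $Q$ has a $\theta/2$-arc, and $\mu(Q)\ge\theta$. ∎

**Lemma 6.** *A taut sequence on at most $n$ vertices has at most $\Phi$ paths.*

*Proof.* Let $Z$ be the number of paths. For a set $\mathcal X$ of segments, let $\|\mathcal X\|$ be the largest number of its members with the same ends. For a vertex set $L$, let $\mathcal X^L$ consist of the segments formed by joining two members of $\mathcal X$ at a vertex of $L$. Then
$$\|\mathcal X^L\|\le2|L|\,\|\mathcal X\|. \tag{4}$$
Indeed, fix the ends and the joining vertex, and list the joined segments in order of first appearance. By consistency, the entries with a given first part are consecutive, as are those with a given second part. Each step in the list changes at least one part, so there are at most $2\|\mathcal X\|$ entries. Using (4) $\lceil\lg n\rceil$ times, with all vertices in $L$, gives the preliminary bound $\lg Z=O(\lg^2n)$.

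For each container $Y$ and integer $1\le g\le|Y|$, choose a nonempty *list* $L(Y,g)\subseteq Y$ that meets every set of $g$ consecutive vertices of a path $P_i$ that is contained in $Y$. There are at most $nZ$ such sets. By the union bound, $\lfloor(|Y|/g)\ln(nZ)\rfloor+1$ random elements of $Y$ meet all of them with positive probability. So we may require
$$|L(Y,g)|\le\frac{|Y|}{g}\bigl(1+\ln(nZ)\bigr). \tag{5}$$
There are at most $2n^7$ lists.

Put $\Delta=\lceil\lg(8n^7)\rceil$ and $c_L=\lceil\lg|L|\rceil+2$. Define sets of segments, empty for integers $r<0$ and given for $r\ge0$ by
$$\mathcal R_r=\{\text{arcs}\}\cup\bigcup_{\text{lists }L}\mathcal T_{L,r-\Delta},\qquad
\mathcal T_{L,r}=\mathcal R_r\cup(\mathcal T_{L,r-c_L})^L.$$
These sets increase with $r$. Induction gives $\|\mathcal R_r\|\le2^r$ and $\|\mathcal T_{L,r}\|\le2^{r+1}$. For the first, $\|\mathcal R_r\|$ is $1$ if $0\le r<\Delta$, and is otherwise at most $1+2n^72^{r-\Delta+1}\le2^r$. The second follows from (4).

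Let the *price* $\pi(Q)$ be the least $r$ with $Q\in\mathcal R_r$. It is enough to show that every path $P$ of the sequence has price at most $\frac14\lg^2n+O(\lg^{3/2}n)$.

Suppose that $Q$ is cut at vertices of a list $L$ into $Q_1,\dots,Q_k$, and let $p_1,\dots,p_k$ be positive numbers with sum $1$. Gilbert and Moore [5] showed that there is an ordered binary tree whose $j$th leaf has depth at most $\lg(1/p_j)+2$. Joining the pieces according to this tree gives
$$\pi(Q)\le\Delta+\max_j\bigl[\pi(Q_j)+c_L(\lg(1/p_j)+2)\bigr]. \tag{6}$$

Fix $P$ and its masses $\mu$. Let $\ell(Q)$ count the arcs of $Q$, and put $T=\lceil\sqrt{\lg n}\,\rceil$. Given a segment $Q$ of $P$ with $\ell(Q)\ge2$, take a container $Y$ for it with $|Y|\le\mu(Q)$, and put $g=\lceil\ell(Q)/2^T\rceil$. Cut $Q$ at all its interior vertices in $L=L(Y,g)$. Every piece has at most $g$ arcs. We have $c_L\le\lg n+3$, and by (5)
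$$c_L\le\lg\mu(Q)-\lg\ell(Q)+E,\qquad E=T+\lg(1+\ln(nZ))+3=O(T).$$
Apply (6) with
$$p_j=\frac12\left(\frac{\mu(Q_j)}{\mu(Q)}+\frac{\ell(Q_j)}{\ell(Q)}\right),$$
and repeat the construction on a piece attaining the maximum. Starting from $Q^0=P$, we reach a single arc $Q^J$ after $J\le\lceil(\lg n)/T\rceil$ steps.

Put
$$\alpha_j=\lg\mu(Q^j),\qquad \beta_j=\lg\ell(Q^j),\qquad \tau_j=\min(\alpha_j-\alpha_{j+1},\,\beta_j-\beta_{j+1})\ge0,$$
and let $\tau=\sum_{j<J}\tau_j$. The piece chosen at step $j$ has $\lg(1/p)\le\tau_j+1$, so
$$\pi(Q^j)\le\pi(Q^{j+1})+(\alpha_j-\beta_j+E)\tau_j+O(\lg n).$$
Now $\alpha_j\le\alpha_0-\sum_{i<j}\tau_i$, while $\beta_j\ge\sum_{i\ge j}\tau_i$ because $\beta_J=0$. Thus $\alpha_j-\beta_j\le\alpha_0-\tau$ at every step. Summing,
$$\pi(P)\le(\alpha_0+E-\tau)\tau+O(J\lg n)\le\tfrac14(\alpha_0+E)^2+O(\lg^{3/2}n).$$
Since $\alpha_0\le\lg(12n\lg n)$, this is the required bound. ∎

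*Proof of theorem 3.* Consider the projection of the associated network on two vertices $s,t$. If it has dimension less than two, four constraints describe it. Otherwise, by the corollary, all but at most four of its edges have finite positive slope. Lemmas 4 and 6 bound the number of these on the upper boundary by $m\Phi$. Exchanging $s$ and $t$ does the same for the lower boundary.

The corollary also shows that the projection on the four literals $x,-x,y,-y$ is described by two-variable constraints. It is therefore described by its six projections on pairs of literals. The proposition completes the proof. ∎

We can now bound the time of the elimination algorithm. After cleaning, each $S_{\{x,y\}}$ is satisfiable, and by lemma 1 it describes a projection of a satisfiable subsystem of $S^0$. This holds even when $S^0$ itself is unsatisfiable. Deleting at most four one-variable constraints makes $S_{\{x,y\}}$ irredundant. An irredundant satisfiable system in the plane has one constraint per edge, or at most four if its solution set has empty interior. So by theorem 3, $S_{\{x,y\}}$ has at most $m\Phi$ members.

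Group the constraints on each pair of variables by the signs of their coefficients. Each group is an envelope, and the resultants of two groups are equivalent to one composition of envelopes. Resultants with one-variable constraints are formed directly. Cleaning a pair is an intersection of half-planes already sorted by slope, which takes linear time. One elimination therefore costs $O(n^2m\Phi)$, and there are $O(n^3)$ eliminations. Adding the initial sort proves theorem 1.

Under the hypothesis of theorem 2 there are only $O(1)$ initial slopes, so the initial envelopes are built in time $O(m+n^2)$. In round $i$ every piece comes from a walk with at most $2^i$ arcs. Hence every envelope, including each partial minimum, has $O(2^{il})$ pieces. The sample has size $O(n\log^2n/2^i)$. The rounds together cost
$$\sum_{i=1}^{h+1}O\!\left(n^2\cdot\frac{n\log^2n}{2^i}\cdot2^{il}\right)=O(n^{l+2}\log^3n).$$
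The remaining steps scan each final envelope a bounded number of times. This proves theorem 2.

## 4. The Proof That the Exponents Are Optimal

**Theorem 4.**

*(a) For all sufficiently large $n$ and all $m\ge n$, some satisfiable system of at most $m$ two-variable constraints in at most $n$ variables has a coordinate projection with at least $mn^{\frac14\lg n-O(\sqrt{\lg n\,\lg\lg n})}$ edges.*

*(b) Fix $l\ge1$ and $\eta>0$. For all sufficiently large $n$ there are $g_1,\dots,g_l>0$, depending on $n$, and a satisfiable system of $O(n)$ two-variable constraints in at most $n$ variables, with nonzero coefficients in $\{\pm1,\pm g_1,\dots,\pm g_l\}$, whose coordinate projections have at least $n^{l+2-\eta}$ edges in total.*

We first construct an acyclic graph with costs linear in a parameter $\lambda$. The construction of [12] uses three copies of each level to build the next. We use two, and we keep the graph sparse by changing one coordinate of a vector at a time.

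Let $k,D,R,M$ be positive integers, and put $W=2kR$ and $b=14W$. We use *indices* $0,1,\dots,kD$. The index $q=(j-1)D+i$, where $1\le j\le k$ and $1\le i\le D$, has *level* $j$ and *direction* $i$. Let $\sigma_0$ be the word with the single letter $0$. The word $\sigma_j$ consists of $\sigma_{j-1}$, the indices of level $j$ in increasing order, the same indices in decreasing order, and $\sigma_{j-1}$ again. Thus $\sigma_k$ contains $2^{k-j}$ disjoint copies of $\sigma_j$, and these contain all its letters of level $j$. We shall use the following property.

> (∗) Within a copy of $\sigma_j$, each letter $q$ lies strictly between the first and last occurrences of every $p<q$.

Each layer of the graph is a copy of $\{0,\dots,W\}^D$. The *gaps* between consecutive layers correspond, in order, to the letters of $\sigma_k$. A gap of index $0$ has $M$ parallel arcs from each $x$ to $x$, with *labels* $0,\dots,M-1$. A gap of direction $i$ has an arc from $x$ to each $x'$ that agrees with $x$ outside coordinate $i$, with label $x'_i-x_i$. The source $s$ is the origin of the first layer. The last layer is joined to a sink $t$ by arcs of cost zero.

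For a path from $s$ to $t$, let $d_\gamma$ be its label in gap $\gamma$, and let $x^\gamma$ be the vertex from which it enters that gap. Each gap of index $0$ contributes $d_\gamma^2-2\lambda d_\gamma$ to its cost. For each index $q\ge1$, of level $j$ and direction $i$, each copy of $\sigma_j$ contributes
$$b^{-2q}\sum_{\gamma\text{ of index }q}d_\gamma^2\;-\;2\lambda b^{-q}\sum_{\gamma\text{ of direction }i}d_\gamma\;+\;2\sum_{p<q}b^{-q-p}\bigl(d_{p''}x_i^{p''}-d_{p'}x_i^{p'}\bigr). \tag{7}$$
The first two sums range over the gaps of that copy, and $p',p''$ denote its first and last gaps of index $p$. Every product in (7) depends on a single arc. So these formulas assign to each arc $e$ a cost $\alpha_e+\beta_e\lambda$.

Call $\delta=(\delta_0,\dots,\delta_{kD})$ *admissible* if there is a path $P_\delta$ from $s$ to $t$ with label $\delta_q$ in every gap of index $q$.

**Lemma 7.** *There are at least $MR^{kD}$ admissible vectors. For each of them, $P_\delta$ is the unique cheapest path at $\lambda_\delta=\sum_q\delta_qb^{-q}$.*

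*Proof.* Choose $\delta_0\in\{0,\dots,M-1\}$ and $r_1,\dots,r_k\in\{0,\dots,R-1\}^D$. Put $y_j=r_1+\dots+r_j$, with $y_0=0$, and let the labels of level $j$ be the coordinates of $r_j-y_{j-1}$. Different choices give different vectors $\delta$.

We claim that a path with these labels, entering a copy of $\sigma_j$ at $x$, stays coordinatewise between $x$ and $x+2y_j$ and ends at $x+2y_j$. By induction, the first copy of $\sigma_{j-1}$ brings it to $x+2y_{j-1}$. The gaps of level $j$ move each coordinate monotonically to that of $x+2r_j$. The second copy then brings it to $x+2y_j$. Since the coordinates of $2y_k$ are at most $W$, the vector $\delta$ is admissible.

Now fix an admissible $\delta$, put $\lambda=\lambda_\delta$, and consider any other path. For a gap of index $p$ write $d_\gamma=\delta_p+e_\gamma$. We estimate the excess of (7) over its value on $P_\delta$.

The first sum increases by $b^{-2q}\sum(e_\gamma^2+2\delta_qe_\gamma)$. In the last sum, replacing the factors $d_{p'}$ and $d_{p''}$ by $\delta_p$ causes an error of at most $2Wb^{-q-p}(|e_{p'}|+|e_{p''}|)$ for each $p$. Also, $x_i^{p''}-x_i^{p'}$ is the sum of the labels of direction $i$ in the gaps $p'\le\gamma<p''$. After the replacement, the last two sums of (7) therefore increase together by
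$$-2b^{-q}\sum_{\gamma\text{ of direction }i}e_\gamma\lambda^\gamma,\qquad\text{where}\quad
\lambda^\gamma=\lambda_\delta-\sum_{p<q:\ p'\le\gamma<p''}\delta_pb^{-p}.$$
Every gap of direction $i$ in the copy has index at most $q$, and $|\delta_p|\le W$ for $p\ge1$. By (∗), if $\gamma$ has index $p<q$, then $|\lambda^\gamma|\le2Wb^{-p}$. If it has index $q$, then $\lambda^\gamma=b^{-q}(\delta_q+\zeta)$ with $|\zeta|\le W/(b-1)<1/4$. For integers $e$ we have $e^2-2\zeta e\ge|e|/2$. So the excess of (7) is at least
$$\frac12b^{-2q}\sum_{\gamma\text{ of index }q}|e_\gamma|\;-\;6W\sum_{p<q}b^{-q-p}\sum_{\gamma\text{ of index }p}|e_\gamma|.$$
In the same way, the term $d_\gamma^2-2\lambda d_\gamma$ of a gap of index $0$ has excess at least $|e_\gamma|/2$.

Let $E_p$ be the sum of $|e_\gamma|$ over all gaps of index $p$ in the graph. Summing over all indices and copies, the total excess is at least
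$$\sum_pb^{-2p}E_p\left(\frac12-\frac{6W}{b-1}\right).$$
This is positive, since $b-1\ge13W$ and some $E_p$ is nonzero. ∎

*Proof of theorem 4.* Make the graph a network by setting $f_e(z)=\exp(\varepsilon\beta_e)z+\varepsilon\alpha_e$. For each path $P$ and fixed $\lambda$,
$$f_P(\lambda)=\lambda+\varepsilon\sum_{e\in P}(\alpha_e+\beta_e\lambda)+O(\varepsilon^2).$$
There are finitely many paths and admissible vectors. So for small $\varepsilon>0$, each $P_\delta$ is the unique minimizer of $f_P(\lambda_\delta)$. The network is acyclic, so by lemma 2 it is satisfiable and its projection on $(z_s,z_t)$ is given by $z_t\le\min_Pf_P(z_s)$. This projection has at least $MR^{kD}$ edges.

For (a), put $a=\lg n$, $k=\lfloor a/2\rfloor$, $D=\lceil\sqrt{a/\lg a}\,\rceil$ and $M=\lfloor m/n\rfloor$. Let $R$ be the largest integer with
$$3D\,2^k(2kR+1)^{D+1}\le n.$$
The word $\sigma_k$ has at most $3D2^k-2$ letters. Hence the network has at most $n$ vertices and at most $Mn\le m$ arcs. Moreover
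$$D\lg R=\frac a2-O\!\left(\frac aD+D\lg a\right)=\frac a2-O\bigl(\sqrt{a\lg a}\bigr).$$
Since $M\ge m/(2n)$, the number $MR^{kD}$ is as large as claimed.

For (b), put $D=M=1$, fix $k$, and let $R$ grow. The network has $O(R^2)$ vertices and arcs. By (7), each $\beta_e$ is an integer multiple of $b^{-k}$ with absolute value at most $2W/(b-1)<1$. Put $H=\lceil b^{k/l}\rceil$ and $g_i=\exp(\varepsilon b^{-k}H^{i-1})$ for $1\le i\le l$. Writing $b^k|\beta_e|$ in base $H$ expresses the slope of $f_e$ as a product of fewer than $lH$ factors $g_i^{\pm1}$. Replace each arc by a chain of constraints $z'\le g_iz$ or $g_iz'\le z$, one for each factor, followed by a constraint of slope $1$ carrying the constant term. The projection is unchanged, and there are now $O(R^{2+k/l})$ variables and constraints.

Take $R$ as large as possible with at most $n/3$ of each. The projection then has $R^k=\Omega(n^{kl/(k+2l)})$ edges. Add $\lfloor n/3\rfloor$ variables $z_{s'}$ with $z_s\le z_{s'}$, and $\lfloor n/3\rfloor$ variables $z_{t'}$ with $z_{t'}\le z_t$. Each pair $(s',t')$ has the same projection as $(s,t)$. Choosing $k$ with $kl/(k+2l)>l-\eta$ completes the proof. ∎
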